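# Angular Layers at the Coin-Weighing Limit: Sharp Exact Recovery from Correlated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples identify a planted binary vector of length $N$ in an angular layer. Ahmed et al. proved a null-space condition for exact recovery from $n\ge C\kappa_X(N/\log N+\log(N/\beta))$ linearly independent samples, where $\kappa_X$ is at least the top eigenvalue of the Gram matrix. We remove $\kappa_X$ from the sample size, drop linear independence, and obtain the best possible constant. For separated data of at least polylogarithmic stable rank, $(2\log 3+o(1))N/\log N$ samples suffice. For a single planted vector, the exact threshold on all such data is $(2\log2+o(1))N/\log N$. The proof rests on a multiscale anti-concentration bound for sums of correlated Gaussian sign vectors.

## 1 Introduction

Binary weights make neural networks cheap to store and evaluate, but they turn training into a discrete problem. The angular layers of Ahmed, Pourmand, Farooq, Awais and Aghasi [1] pass weights and inputs through a common Gaussian sign embedding and train with a proxy called the *G-gradient*. Their recovery guarantee, Theorem 2.1 of [1], concerns a planted vector in $\{-1,1\}^N$ and $n$ unit samples in $\mathbb R^p$, collected in a matrix $X$ with $0\prec\alpha_LI\preceq X^\top X\preceq\alpha_UI$. It establishes a null-space condition, under which a vanishing G-gradient certifies recovery, with probability $1-\beta$ once

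$$n\ge C\kappa_X\Big(\frac N{\log N}+\log\frac N\beta\Big),\qquad \kappa_X=\frac{2\alpha_U-\alpha_L}{2-\alpha_L}\ge\alpha_U. \tag{1}$$

This bound charges a multiplicative price for correlation. It also needs $n\le p$, which confines the embedding to $N=O(p\log p)$. Sharp constants are known in coin weighing, which corresponds to orthonormal data; Appendix A reviews that literature.

We show that correlation costs nothing to first order. The coin-weighing constants persist when the top Gram eigenvalue is as large as $n/\mathrm{polylog}(n)$ and the dimension is as small as $\mathrm{polylog}(n)$. We also enlarge the recovery margin and prove matching lower bounds.

The key observation is that each row of the embedding is the endpoint of a Brownian path. An exact cancellation among the final sign vectors is not much more likely than an approximate cancellation at many earlier times simultaneously. The latter can be bounded one time at a time, using the same rows at every step.

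**Notations.** Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. A Gaussian vector or matrix has independent standard normal entries unless stated otherwise. The function $\mathtt{sign}$ acts entrywise. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Core Idea and Theory

**Linear Model Formulation.** Fix $X=[x_1,\dots,x_n]$ with $x_i\in\mathbb S^{p-1}$. Let $\mathcal G\in\mathbb R^{N\times p}$ be Gaussian and put $\mathcal S=\mathtt{sign}(X^\top\mathcal G^\top)$. The labels are $y=N^{-1}\mathcal Sw_b^\star$ with $w_b^\star\in\{-1,1\}^N$, and the training problem is

$$\underset{w_b\in\{-1,1\}^N}{\text{minimize}}\quad \frac1n\big\|y-N^{-1}\mathcal Sw_b\big\|^2. \tag{2}$$

For $w$ outside the lines $\mathbb Rx_i$, let $\Pi_w^\perp$ project onto $w^\perp$ and set

$$z_i(w)=\frac{\Pi_w^\perp x_i}{\sqrt{\|w\|^2-(w^\top x_i)^2}},\qquad \mathcal A(w)=[z_1(w),\dots,z_n(w)]\,\mathcal S .$$

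The G-gradient of [1] is $\frac4{n\pi N}\mathcal A(w)(\mathtt{sign}(\mathcal Gw)-w_b^\star)$, and $w$ is *G-stationary* if it vanishes. The null-space condition is $\ker\mathcal A(w)\cap\{-1,0,1\}^N=\{0\}$.

**Geometry of the Data.** We use two parameters,

$$\alpha=\|X\|^2,\qquad \gamma=1-\max_{i\ne k}|x_i^\top x_k| .$$

Thus $n/\alpha$ is the stable rank and $\gamma$ measures separation. In the setting of (1), $\alpha\le\kappa_X$ and $\gamma\ge\alpha_L$. Unlike $\alpha_L$, the separation can stay constant when $n$ is exponentially larger than $p$.

### 2.1 Recovery Thresholds and Their Optimality

**Quality of G-Stationary Points.** The first step is deterministic. Let $\mathcal W_X$ be the set of $w$ for which $z_1(w),\dots,z_n(w)$ are defined and linearly independent over $\mathbb Q$.

**Proposition 2.1** (Reduction to the sign matrix). *For $w\in\mathcal W_X$, the matrices $\mathcal A(w)$ and $\mathcal S$ have the same integer null vectors. The set $\mathcal W_X$ contains every $w$ with $X^\top\Pi_w^\perp X\succ0$, the case treated in [1]. If $p\ge3$ and $\gamma>0$, it contains almost every $w$.*

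Our main result controls $\mathcal S$.

**Theorem 2.1** (Null-space condition). *There is a universal constant $A$ such that, for every $\varepsilon\in(0,1)$, there are $c_\varepsilon,n_\varepsilon>0$ with the following property. Assume*

$$n\ge n_\varepsilon,\qquad \gamma\ge n^{-c_\varepsilon},\qquad \alpha\le n\,(\gamma/\log n)^A. \tag{3}$$

*If $n\log n\ge(2\log3+\varepsilon)N$, then with probability at least $1-e^{-n/(16\alpha)}$,*

$$\|\mathcal S\delta\|\ge\tfrac14\sqrt{n/\alpha}\qquad\text{for all }\delta\in\{-1,0,1\}^N\setminus\{0\}. \tag{4}$$

*On this event the null-space condition holds for all $w\in\mathcal W_X$.*

The sample requirement reads $n\ge(2\log3+\varepsilon+o(1))N/\log N$. It compares with [1] as follows.

- **Correlated data.** If all pairwise inner products equal $n^{-1/2}$, then (1) asks for $n\gtrsim(N/\log N)^2$, while (3) holds for large $n$.
- **Low dimension.** Independent uniform samples with $p\ge(\log n)^{A+1}$ have $\gamma\ge1/2$ and $\alpha\le C(1+n/p)$ with high probability [14]. So $N$ may be as large as $\exp(p^c)$.
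- **Margin.** Proposition 2.3 of [1] turns the bound $\|\mathcal S\delta\|\ge2$ into a tolerance for small G-gradients. Using (4) multiplies that tolerance by $\frac18\sqrt{n/\alpha}$. For bounded $\alpha$ the order of (4) is optimal, since each column of $\mathcal S$ has norm $\sqrt n$.
- **Arbitrary data.** Any $X$ with unit columns has at least $cn/\alpha$ columns whose Gram matrix has spectrum in $[1/3,3]$ (Bourgain–Tzafriri; see [13]). Applying Theorem 2.1 to them recovers (1), even when (3) fails.

**The Exact Threshold for a Planted Vector.** The null-space condition covers all planted vectors at once. One vector chosen independently of $\mathcal G$ needs fewer samples.

**Theorem 2.2** (Sharp recovery threshold). *Fix $w_b^\star\in\{-1,1\}^N$ and $\varepsilon\in(0,1)$.*

1. *Assume (3) and $n\log n\ge(2\log2+\varepsilon)N$. With probability at least $1-e^{-n/(16\alpha)}$, $w_b^\star$ is the unique solution of (2), and every G-stationary $w\in\mathcal W_X$ has $\mathtt{sign}(\mathcal Gw)=w_b^\star$.*
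2. *For any data with $n\log n\le(2\log2-\varepsilon)N$, problem (2) has a second solution with probability $1-o(1)$ as $N\to\infty$. If $N\le p$, this solution equals $\mathtt{sign}(\mathcal Gw)$ on a nonempty open set of G-stationary points.*

**Optimality.** The constant in Theorem 2.1 cannot be lowered, and its hypothesis on $\alpha$ cannot be dropped.

**Proposition 2.2.** *In each of the following cases, $\mathcal S$ has a nonzero null vector in $\{-1,0,1\}^N$ with probability $1-o(1)$ as $N\to\infty$.*

1. *The data are orthonormal and $n\log n\le(2\log3-\varepsilon)N$ for a fixed $\varepsilon>0$.*
2. *All pairwise inner products equal $1/2$, so that $\gamma=1/2$ and $\alpha=(n+1)/2$, and $n=o(N)$.*

## 3 Discussion and Limitations

The results are asymptotic. The proof gives $A=10^5$, which we have not tried to optimize. The constant $2\log2$ is exact for all data satisfying (3), whereas we prove $2\log3$ necessary only for orthonormal data.

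When $n\ge p$, the null set outside $\mathcal W_X$ may contain spurious G-stationary points. The statements about $\mathcal S$ and about (2) have no such exception. Like Theorem 2.1 of [1], our theorems certify a solution and do not bound the time needed to find it.

# Appendix

## A A Review of Coin Weighing and Anti-Concentration

For orthonormal data, $\mathcal S$ has independent entries and recovery is a coin-weighing problem. Erdős and Rényi [6] showed that $(2\log3+o(1))N/\log N$ random weighings distinguish all subsets, and that $(2\log2-o(1))N/\log N$ weighings are necessary. A version for random sign matrices appears in [12]. Designed matrices attain the smaller constant [2, 9], and [4] refines the lower-order term of the lower bound. For one planted vector and independent entries, the sharp threshold is known from the pooled data problem; see [11] and its references. For correlated Gaussian signs, the best earlier bound we know is (1).

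Halász-type inequalities [7, 8] allow dependent coordinates, because they condition on the summands and use only random signs. For $m$ summands in $\mathbb R^n$, Theorem 1.11 of [7] gives at best $(cn/m)^{n/2}$. At $m\asymp n\log n$ this is $e^{-O(n\log\log n)}$, and we need $n^{-n/2+o(n)}$. Lemma C.4 closes the gap by allowing such an inequality to be applied about $\log n$ times.

Several ingredients are borrowed. The use of the Brascamp–Lieb inequality and the union bound by support size follow [1]. The Hermite argument in Lemma C.3 is familiar from neural kernel bounds [10]. Lemma C.7 adapts the block argument of [7]. Gaining a factor at each of many scales is an established strategy [5, 15]. Our lower bounds use the counting argument of [6] and a routine second moment computation.

## B Proof of Proposition 2.1

For integer $\delta$, the vector $\mathcal A(w)\delta=\sum_i(\mathcal S\delta)_iz_i(w)$ is an integer combination of the $z_i(w)$. This gives the first claim. If $X^\top\Pi_w^\perp X\succ0$, the $z_i(w)$ are independent even over $\mathbb R$.

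For the last claim, fix $r\in\mathbb Z^n$ with some $r_i\ne0$. The map $\sum_kr_kz_k$ is real-analytic on $\mathbb R^p\setminus\bigcup_k\mathbb Rx_k$, which is connected for $p\ge3$. For a unit vector $e\perp x_i$, we have $z_i(x_i+te)\to\mp e$ as $t\to0^\pm$. Every other $z_k$ is continuous at $x_i$, because $\gamma>0$. So the map is not identically zero, and its zero set is null. Take the countable union over $r$. ∎

## C Proof of Theorem 2.1

Throughout, $n$ exceeds a threshold depending only on $\varepsilon$, or on $\eta$ where it appears. Write $\rho_{ik}=x_i^\top x_k$, so that $\sum_{i,k}\rho_{ik}^2\le\alpha n$. Call $X$ *$\ell$-regular* if

$$\ell\ge\gamma^{-1}\log n\qquad\text{and}\qquad \alpha\le n\ell^{-60}.$$

In that case $\log n\le\ell\le n^{1/60}$. Define

$$s(u)=\mathtt{sign}(X^\top u),\qquad v(u,z)=\tfrac12\big(s(u+z)-s(u-z)\big),\qquad I(u,b)=\{i:|x_i^\top u|\le b\}.$$

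Let $s_b(u)$ be $X^\top u/b$ with its entries clipped to $[-1,1]$. This map is $(\sqrt\alpha/b)$-Lipschitz, and $\|s(u)-s_b(u)\|^2\le|I(u,b)|$. The quantity to be bounded is

$$\Theta_m=\mathbb E\exp\Big(-\Big\|\sum_{j=1}^ms(g_j)\Big\|^2\Big),$$

where the $g_j$ are independent Gaussian vectors.

We use three standard facts about a Gaussian vector $\xi$:

- The Fourier identity $e^{-\mu\|z\|^2}=\mathbb E\exp(\mathrm i\sqrt{2\mu}\,\xi^\top z)$.
- The Poincaré inequality $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$.
- Concentration: a $\Lambda$-Lipschitz $f$ satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2\Lambda^2)}$, and hence $\|f\|_{L^m}\le\|f\|_{L^2}+C\Lambda\sqrt m$.

### C.1 Auxiliary Lemmas

**Lemma C.1** (Gaussian Brascamp–Lieb inequality). *Let $\mathcal H\in\mathbb R^{d\times p}$ be Gaussian. For measurable $f_i\ge0$,*

$$\mathbb E\prod_if_i(\mathcal Hx_i)\le\prod_i\big(\mathbb Ef_i(\mathcal Hx_i)^\alpha\big)^{1/\alpha}.$$

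*Let $Y=\sum_i1\{\mathcal Hx_i\in U_i\}$. If $\mathbb EY\le\nu$, then $\mathbb P(Y\ge2\nu)\le e^{-\nu/(3\alpha)}$. If $\mathbb EY\ge\nu$, then $\mathbb P(Y\le\nu/2)\le e^{-\nu/(8\alpha)}$.*

*Proof.* The joint covariance is $X^\top X\otimes I_d\preceq\alpha I$, so the first claim is Theorem 1 of [3]. It gives $\mathbb Ee^{tY/\alpha}\le\exp((e^t-1)\mathbb EY/\alpha)$. Apply Markov's inequality with $t=\pm\log2$. ∎

**Lemma C.2** (Pair correlations). *Let $\mathcal H\in\mathbb R^{d\times p}$ be Gaussian with $d\le2$. Let $U\subset\mathbb R^d$ be measurable with $tU\subset U$ for $0<t\le1$. Put $E_i=\{\mathcal Hx_i\in U\}$ and $q=\mathbb P(E_i)$. For $i\ne k$,*

$$\mathbb P(E_i\cap E_k)\le q^2(1+2|\rho_{ik}|/\gamma).$$

*If $X$ is $\ell$-regular, $qn\ge\ell^{29}$ and $a_i\in[0,1]$, then $\operatorname{Var}\sum_ia_i1_{E_i}\le3\ell^{-29}(qn)^2$.*

*Proof.* With $r=|\rho_{ik}|$, the density of $(\mathcal Hx_i,\mathcal Hx_k)$ at $(y,z)$ is at most

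$$(2\pi)^{-d}(1-r^2)^{-d/2}\exp\Big(-\frac{\|y\|^2+\|z\|^2}{2(1+r)}\Big).$$

Rescale by $\sqrt{1+r}$ and use $U/\sqrt{1+r}\subset U$. This gives $\mathbb P(E_i\cap E_k)\le q^2\big(\frac{1+r}{1-r}\big)^{d/2}$, which implies the first claim. Since $\sum_{i,k}|\rho_{ik}|\le n\sqrt{\alpha n}\le n^2\ell^{-30}$, the variance is at most $qn+2\ell^{-29}(qn)^2$. ∎

The next lemma replaces the lower eigenvalue bound on $X^\top X$.

**Lemma C.3** (Increment covariance). *Let $X$ be $\ell$-regular, $u\in\mathbb R^p$ and $a>0$. Let $h,h'$ be independent Gaussian vectors and $v=v(u+ah,\,a\ell^{-2}h')$. For every orthogonal projection $P$,*

$$\mathbb E\|Pv\|^2\ge c\,\ell^{-2}\sum_{i\in I(u,a)}P_{ii}.$$

*Proof.* Fix $h'$. Almost surely $v_i=f_i(x_i^\top h)$, where $f_i$ is, up to sign, the indicator of the interval with center $-x_i^\top u/a$ and length $\omega_i=2\ell^{-2}|x_i^\top h'|$. Let $\hat f_i(d)$ be its coefficients in the orthonormal Hermite polynomials $H_d$, and put $\Delta_d=\operatorname{diag}(\hat f_i(d))$. Then

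$$\mathbb E_h\,vv^\top=\sum_{d\ge0}\Delta_d\,(\rho_{ik}^d)_{i,k}\,\Delta_d .$$

Each matrix $(\rho_{ik}^d)$ is positive semidefinite by the Schur product theorem. For $d\ge2\ell$ its off-diagonal entries have modulus at most $n^{-2}$, so it dominates $I/2$. Hence

$$\mathbb E_h\|Pv\|^2\ge\frac12\sum_iP_{ii}\sum_{d\ge2\ell}\hat f_i(d)^2 .$$

Suppose $i\in I(u,a)$ and $\frac12\le|x_i^\top h'|\le1$. The interval then lies in $[-2,2]$, so $\sum_d\hat f_i(d)^2\ge\omega_i/20$. Cramér's inequality $|H_d(t)|\le1.09\,e^{t^2/4}$ gives $|\hat f_i(d)|\le\omega_i$. So the degrees below $2\ell$ contribute at most $(2\ell+1)\omega_i^2\le\omega_i/40$, and the others contribute at least $\ell^{-2}/40$. Average over $h'$. ∎

We now come to the central comparison.

**Lemma C.4** (Multiscale comparison). *Let $(g,u_1,\dots,u_K)$ be a centered jointly Gaussian family in $\mathbb R^p$ with $g\sim\mathcal N(0,I_p)$. Let $\mu_k>0$ with $\sum_k\mu_k\le\frac12$. Let $\Omega$ be an event determined by the family and invariant under its negation, on which*

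$$\sum_k\mu_k\|s(g)-s(u_k)\|^2\le B.$$

*Take $m$ independent copies indexed by $j$, with $m$ even, and put $T_k=\sum_js(u_{jk})$. Then*

$$\Theta_m^{1/m}\le\mathbb P(\Omega^c)+e^{2B}\Big(\mathbb E\Big[e^{-\sum_k\mu_k\|T_k\|^2}\prod_j1_{\Omega_j}\Big]\Big)^{1/m}.$$

*Proof.* Let $r=(\sqrt{2\mu_k}\,(s(g)-s(u_k)))_{k\le K}\in\mathbb R^{nK}$ and $W=1_\Omega\,e^{\|r\|^2-2B}$. Then $0\le W\le1_\Omega$. By symmetry, the functions

$$\phi(\theta)=\mathbb E\,e^{\mathrm i\theta^\top s(g)},\qquad \Phi(\theta,\xi)=\mathbb E\big[We^{\mathrm i\theta^\top s(g)+\mathrm i\xi^\top r}\big]$$

are real. Take $\theta\sim\mathcal N(0,2I_n)$ and $\xi\sim\mathcal N(0,2I_{nK})$ independent. Then $\Theta_m=\mathbb E\phi^m$ and

$$\mathbb E_\xi\Phi=e^{-2B}\,\mathbb E\big[1_\Omega e^{\mathrm i\theta^\top s(g)}\big].$$

So $|\phi|\le\mathbb P(\Omega^c)+e^{2B}|\mathbb E_\xi\Phi|$. Since $m$ is even, the Minkowski and Jensen inequalities give

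$$\Theta_m^{1/m}\le\mathbb P(\Omega^c)+e^{2B}(\mathbb E\Phi^m)^{1/m}.$$

With $T=\sum_js(g_j)$, the Fourier identity yields

$$\mathbb E\Phi^m=\mathbb E\Big[\exp\Big(-\|T\|^2-2\sum_k\mu_k\|T-T_k\|^2\Big)\prod_jW_j\Big].$$

Finally, $\sum_k\mu_k\|T_k\|^2\le\|T\|^2+2\sum_k\mu_k\|T-T_k\|^2$. ∎

**The Brownian family.** Let $\mathcal B$ be a standard Brownian motion in $\mathbb R^p$. Given scales $1\ge\tau_0>\dots>\tau_K>0$, we apply Lemma C.4 to

$$g=\mathcal B(1),\qquad u_k=\mathcal B(1-\tau_k^2).$$

The increment $u_k-u_{k-1}$ has covariance $\sigma_k^2I$, where $\sigma_k^2=\tau_{k-1}^2-\tau_k^2$. For $k\ge1$, let $F_k=\frac14\|s(g)-s(u_k)\|^2$ count the differing signs. Each sign differs with probability $\arcsin(\tau_k)/\pi\in[\tau_k/\pi,\tau_k/2]$. That event is a cone in the two independent variables $x_i^\top u_k$ and $x_i^\top(g-u_k)$, so Lemmas C.1 and C.2 apply to $F_k$.

Five scales are enough for small supports.

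**Lemma C.5** (Small supports). *If $X$ is $\ell$-regular and $m\ge2$ is even, then $\Theta_m^{1/m}\le\ell^{96}(m/n)^{5/2}$.*

*Proof.* Take $K=5$, $\tau_k=\ell^{-4k}$ and $\mu_k=1/(\tau_kn)$. Call $u$ *$k$-good* if $|I(u,\tau_{k-1}/2)|\ge\tau_{k-1}n/8$. The vector $u_0=0$ is $1$-good. Let $\Omega$ be the event that, for $k=1,\dots,5$, we have $F_k\le\tau_kn$ and $u_{k-1}$ is $k$-good. Each index lies in $I(u_{k-1},\tau_{k-1}/2)$ with probability at least $\tau_{k-1}/4$. Lemma C.1 therefore gives $\mathbb P(\Omega^c)\le10e^{-\ell^{40}/8}\le n^{-3}$. We may take $B=20$.

**Variance of One Step.** Fix $k$ and a $k$-good $u$. Let $z=s(u+\sigma_kh)$ with $h$ Gaussian, let $z'$ be an independent copy, and let $\Gamma=\operatorname{Cov}(z)$. Let $P$ project onto the eigenspaces of $\Gamma$ with eigenvalue at most $\ell^{17}$. Since $\operatorname{tr}\Gamma\le n$,

$$\operatorname{tr}(I-P)\le n\ell^{-17}\le\tau_{k-1}n/16 .$$

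Represent $\sigma_kh$ as $ah_1+\zeta a\ell^{-2}h_2$, where $h_1,h_2$ are Gaussian, $\zeta$ is a uniform sign, all three are independent, and $a=\sigma_k/\sqrt{1+\ell^{-4}}\ge\tau_{k-1}/2$. Given $h_1,h_2$, the covariance of $z$ is $vv^\top$ with $v$ as in Lemma C.3. Hence

$$\mu_k\mathbb E\|P(z-z')\|^2=2\mu_k\operatorname{tr}(P\Gamma)\ge c\mu_k\ell^{-2}\tau_{k-1}n=c\ell^2. \tag{5}$$

**Concentration.** Define $\tilde z,\tilde z'$ by replacing $s$ with $s_b$, where $b=\tau_k\sigma_k$. Each index lies in $I(u+\sigma_kh,b)$ with probability at most $\tau_k$. So $\mu_k\|z-\tilde z\|^2$ has mean at most $1$. By Lemma C.1 it exceeds $2$ with probability at most $e^{-\ell^{40}/3}$.

As a function of the two Gaussian vectors, $f=\sqrt{\mu_k}\|P(\tilde z-\tilde z')\|$ has squared Lipschitz constant at most $2\alpha/(\tau_k^3n)\le2$. By (5) and the Poincaré inequality, $\mathbb Ef\ge c\ell$. Concentration of $f$ now gives

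$$\mathbb E\,e^{-\mu_k\|P(z-z')\|^2}\le Ce^{-c\ell^2}\le1/n. \tag{6}$$

**Combining the Steps.** For Gaussian $\xi\in\mathbb R^n$, put

$$\psi_u(\xi)=\big|\mathbb E_z\exp\big(\mathrm i\sqrt{2\mu_k}\,\xi^\top(z-\mathbb Ez)\big)\big|.$$

Condition on $(I-P)\xi$. As a function of $P\xi$, $\psi_u$ has mean square at most $1/n$ by (6). Its Lipschitz constant is at most $\sqrt{2\mu_k\|P\Gamma P\|}\le\sqrt{2\ell^{37}/n}$. Thus

$$\|\psi_u\|_{L^m}\le\chi:=\ell^{19}\sqrt{m/n}.$$

Now condition on all $m$ paths up to step $k-1$, and suppose every $u_{j,k-1}$ is $k$-good. By the Fourier identity and Hölder's inequality, the conditional mean of $e^{-\mu_k\|T_k\|^2}$ is at most $\mathbb E_\xi\prod_j\psi_{u_{j,k-1}}\le\chi^m$. Integrating the steps $k=5,\dots,1$ in turn, Lemma C.4 gives $\Theta_m^{1/m}\le n^{-3}+e^{40}\chi^5$. This implies the claim. ∎

Large supports need scales down to nearly $1/n$, and only a constant factor may be lost at each. The next two lemmas provide this.

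**Lemma C.6** (Distance to a subspace). *There is a universal $c_0>0$ with the following property. Let $X$ be $\ell$-regular, $\ell^{60}/n\le\tau\le\ell^{-3}$ and $\eta\ge1/\ell$. Let $u,h$ be independent Gaussian vectors and $v=v(u,\tau h)$. For every orthogonal projection $P$ of rank at least $\eta n$,*

$$\mathbb P\big(\|Pv\|^2<c_0\eta\tau n\big)\le\ell^{-4}.$$

*Proof.* Put $a=\ell^2\tau$ and write $u=\bar u+ah_0$, where $\bar u\sim\mathcal N(0,(1-a^2)I)$ and $h_0$ is an independent Gaussian vector. Each index lies in $I(\bar u,a)$ with probability at least $a/2$. By Lemma C.2 and Chebyshev's inequality, $\sum_{i\in I(\bar u,a)}P_{ii}\ge\eta an/4$ except with probability $12\ell^{-27}$. In that case Lemma C.3 gives, for a universal $c_1>0$,

$$\mathbb E\big[\|Pv\|^2\mid\bar u\big]\ge V:=c_1\eta\tau n. \tag{7}$$

It remains to bound the conditional variance. Let $b=\tau\ell^{-6}$ and $J_\pm=I(u\pm\tau h,b)$, and define $\tilde v$ by replacing $s$ with $s_b$. Each index lies in $J_\pm$ with probability at most $b$, so $\mathbb E\|v-\tilde v\|^2\le bn$. Write $X_J$ for the columns indexed by $J$. Since $bn\ge\ell^{54}$, Lemma C.2 gives

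$$\mathbb E\|X_{J_\pm}\|^4\le\mathbb E\sum_{i,k\in J_\pm}\rho_{ik}^2\le bn+3\ell b^2\alpha n\le4\ell^{-54}(bn)^2 .$$

The Jacobian of $s_b(u\pm\tau h)$ in $(h_0,h)$ has squared norm

$$(a^2+\tau^2)b^{-2}\|X_{J_\pm}\|^2\le2\ell^{16}\|X_{J_\pm}\|^2 .$$

The Poincaré inequality gives $\mathbb E\operatorname{Var}(\|P\tilde v\|\mid\bar u)\le4\ell^{-11}bn$. Therefore

$$\mathbb E\operatorname{Var}(\|Pv\|\mid\bar u)\le4bn\le C\ell^{-5}V.$$

Let $M=\mathbb E[\|Pv\|\mid\bar u]$. By Markov's inequality, the conditional variance and $(\|Pv\|-M)^2$ are both at most $V/8$, except with probability $C\ell^{-5}$. Together with (7), this gives $M^2\ge V/2$ and then $\|Pv\|^2\ge V/8$. ∎

**Lemma C.7** (Block anti-concentration). *Suppose $v_1,\dots,v_m\in\mathbb R^n$ contain $R\ge1$ disjoint ordered blocks of $D$ vectors each. Suppose every vector in a block is at distance at least $r$ from the span of its predecessors in that block. For independent uniform signs $\zeta_j$, any $z\in\mathbb R^n$ and any $\mu>0$,*

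$$\mathbb E\exp\Big(-\mu\Big\|z+\sum_j\zeta_jv_j\Big\|^2\Big)\le\big(R^{-1/2}+(\mu r^2R)^{-1/2}\big)^D .$$

*Proof.* Let $\xi\sim\mathcal N(0,2\mu I)$. By the Fourier identity and Hölder's inequality, the left side is at most

$$\prod_{\text{blocks }J}\Big(\mathbb E\prod_{j\in J}|\cos\xi^\top v_j|^R\Big)^{1/R}.$$

Given its predecessors in a block, $\xi^\top v_j$ is normal with variance $\sigma^2\ge2\mu r^2$. By unimodality, its density modulo $\pi$ is at most $\pi^{-1}+(2\pi\sigma^2)^{-1/2}$. Also $\int_0^\pi|\cos t|^R\,dt\le\sqrt{2\pi/R}$. Each factor thus has conditional mean at most $(1+1/\sigma)/\sqrt R$. ∎

**Lemma C.8** (Large supports). *For every $\eta\in(0,1/20)$ there is $c_\eta>0$ such that the following holds. If $X$ is $\ell$-regular, $\ell\le n^{c_\eta}$, and $m\ge n\log n/\log\ell$ is even, then*

$$\Theta_m^{1/m}\le\ell^{-1}+n^{-(1-4\eta)n/(2m)} .$$

*Proof.* Let $L\ge e^8$ be a constant depending on $\eta$, fixed below. Put $c_\eta=\min(L^{-2},\eta/61)$, so that $m\ge L^2n$. Take

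$$\tau_k=n^{-\eta}L^{-2k},\qquad K=\Big\lfloor\frac{(1-2\eta)\log n}{2\log L}\Big\rfloor,\qquad\mu_k=\frac1{\tau_km}.$$

Then $\ell^{61}/n\le\tau_k\le\ell^{-61}$, $K\le\ell$ and $\sum_k\mu_k\le\frac12$. Let $\Omega=\{F_k\le\tau_kn\text{ for }1\le k\le K\}$. Lemma C.2 and Chebyshev's inequality give $\mathbb P(\Omega^c)\le3\ell^{-28}$. We may take $B=4Kn/m$, and the lower bound on $m$ gives

$$e^{2B}\le\ell^{4/\log L}\le\sqrt\ell .$$

**Exposing Signs.** Write the increments as $u_{jk}-u_{j,k-1}=\zeta_{jk}\sigma_kh_{jk}$, with independent Gaussian vectors $h_{jk}$ and uniform signs $\zeta_{jk}$. Put $v_{jk}=v(u_{j,k-1},\sigma_kh_{jk})$. Then

$$T_k=z_k+\sum_j\zeta_{jk}v_{jk},$$

where $z_k$ and the $v_{jk}$ depend only on the paths up to step $k-1$ and on $(h_{jk})_j$. For fixed $k$, the $v_{jk}$ are independent. By scale invariance of $s$, they have the law in Lemma C.6 with

$$\tau=\sigma_k/\sqrt{1-\tau_{k-1}^2}\in[\tau_{k-1}/2,\,2\tau_{k-1}].$$

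**Building Blocks.** Put $D=\lceil(1-\eta)n\rceil$ and $r^2=c_0\eta\tau_{k-1}n/2$. Scan $v_{1k},\dots,v_{mk}$ in order. Add a vector to the current block if its distance from the block's span is at least $r$, and reject it otherwise. Start a new block after every $D$ acceptances.

The current span always has codimension at least $\eta n$. By Lemma C.6, each vector is rejected with conditional probability at most $\ell^{-4}$. So the event $E_k$ that at most $m/2$ vectors are rejected fails with probability at most $(2\ell^{-2})^m$.

On $E_k$ there are at least $R=\lfloor m/(2n)\rfloor\ge m/(4n)$ complete blocks. Moreover $R\ge L^2/4$ and $\mu_kr^2R\ge c_0\eta L^2/8$. By Lemma C.7, the mean of $e^{-\mu_k\|T_k\|^2}$ over the signs $(\zeta_{jk})_j$ is then at most $(C_1/L)^{(1-\eta)n}$. Here $C_1=C/\sqrt\eta$, and we require $L\ge C_1$.

**Combining the Scales.** The event $E_k$ does not depend on the signs of step $k$ or on later steps. Integrating $k=K,\dots,1$ in turn gives

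$$\mathbb E\,e^{-\sum_k\mu_k\|T_k\|^2}\le K(2\ell^{-2})^m+(C_1/L)^{(1-\eta)nK}.$$

Fix $L$ so large that $e^8(C_1/L)^{1-\eta}\le L^{-(1-2\eta)}$. Lemma C.4 yields

$$\Theta_m^{1/m}\le3\ell^{-28}+4\ell^{-3/2}+L^{-(1-2\eta)Kn/m}.$$

Finally, $L^{-(1-2\eta)K}\le Ln^{-(1-2\eta)^2/2}\le n^{-(1-4\eta)/2}$ for large $n$. ∎

### C.2 Main Proof of Theorem 2.1

Set

$$A=10^5,\qquad\eta=\varepsilon/40,\qquad c_\varepsilon=c_\eta/6000,\qquad\ell=\gamma^{-1}\log n,\qquad\ell_1=\ell^{1500}.$$

By (3), $1\le\alpha\le n\ell^{-A}$ and $\ell_1\le n^{c_\eta/2}$. In particular $X$ is both $\ell$-regular and $\ell_1$-regular. We claim that for every even $m$ with $2\le m\le n\log n$,

$$\Theta_m\le\max\Big\{\Big(\frac m{6n\log n}\Big)^{2m},\ n^{-(1-5\eta)n/2}\Big\}. \tag{8}$$

**Small Supports.** If $m\le n\ell^{-200}$, Lemma C.5 gives $\Theta_m^{1/m}\le\ell^{-4}(m/n)^2$, so the first bound in (8) holds. For larger $m$, that bound holds whenever $\Theta_m^{1/m}\le\ell^{-403}$.

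**Intermediate Supports.** Suppose $n\ell^{-200}<m<n\log n/\log\ell_1$. Keep only $d=\lfloor m\log\ell_1/\log n\rfloor$ of the samples. This cannot decrease $\Theta_m$ or $\gamma$, and cannot increase $\alpha$.

Since $n\ge d\ge n\ell^{-201}\ge n^{0.99}$, the retained data are $\ell_1$-regular and $\ell_1\le d^{c_\eta}$. Also

$$0.9\log\ell_1\le\frac{d\log d}m\le\log\ell_1 .$$

Lemma C.8 gives $\Theta_m^{1/m}\le\ell_1^{-1}+\ell_1^{-1/3}\le\ell^{-403}$.

**Large Supports.** If $m\ge n\log n/\log\ell_1$, Lemma C.8 gives $\Theta_m^{1/m}\le\ell_1^{-1}+\chi$, where $\chi^m=n^{-(1-4\eta)n/2}$. If $\chi\le\ell_1^{-1}\log n$, this is at most $\ell^{-403}$. Otherwise

$$\Theta_m\le(1+1/\log n)^m\chi^m\le e^n\chi^m\le n^{-(1-5\eta)n/2}.$$

This proves (8).

**Union Bound.** Let $q\in\{2,3\}$ and suppose $n\log n\ge(2\log q+\varepsilon)N$. Let $\mathcal D$ be a fixed set of at most $q^N$ nonzero vectors in $\{-1,0,1\}^N$. Then $N\le n\log n$ and $q^N\le n^{(1-6\eta)n/2}$.

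If $\delta$ has odd support size, all entries of $\mathcal S\delta$ are odd almost surely, so $\|\mathcal S\delta\|^2\ge n$. If it has even support size $m$, then $\mathbb Ee^{-\|\mathcal S\delta\|^2}=\Theta_m$ by symmetry. A sum of independent uniform signs vanishes with probability at most $1/2$, so Lemma C.1 gives

$$\Theta_m\le\Big(\frac{1+e^{-1}}2\Big)^{n/\alpha}\le e^{-n/(3\alpha)} .$$

At most $(2eN/m)^m\le(6n\log n/m)^m$ vectors have support size $m$. If the first bound in (8) holds for $m$, their means $\Theta_m$ sum to at most $\Theta_m^{1/2}\le e^{-n/(6\alpha)}$. All other even sizes together contribute at most $q^Nn^{-(1-5\eta)n/2}\le n^{-\eta n/2}$. Since $n/\alpha\ge(\log n)^A$,

$$\sum_{\substack{\delta\in\mathcal D\\ |\operatorname{supp}\delta|\text{ even}}}\mathbb E\,e^{-\|\mathcal S\delta\|^2}\le Ne^{-n/(6\alpha)}+n^{-\eta n/2}\le e^{-n/(8\alpha)} .$$

By Markov's inequality,

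$$\mathbb P\Big(\min_{\delta\in\mathcal D}\|\mathcal S\delta\|^2\le\frac n{16\alpha}\Big)\le e^{-n/(16\alpha)}. \tag{9}$$

Taking $q=3$ and all nonzero ternary vectors proves (4). Proposition 2.1 then gives the null-space condition. ∎

## D Proof of Theorem 2.2

For part 1, apply (9) with $q=2$ to the set of vectors $(w_b-w_b^\star)/2$ with $w_b\ne w_b^\star$, and use Proposition 2.1.

For part 2, the hypothesis gives $n\log N\le(2\log2-\varepsilon/2)N$ for large $N$. Negating rows of $\mathcal G$ shows that the probability of uniqueness does not depend on $w_b^\star$. So we may take $w_b^\star$ uniform and independent of $\mathcal S$.

Condition on $\mathcal S$. By Hoeffding's inequality, $\|\mathcal Sw_b^\star\|_\infty\le2\sqrt{N\log N}$ except with probability $2n/N^2$. Each integer point of this cube is the image of at most one uniquely recoverable vector. The probability of uniqueness is therefore at most

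$$\frac{2n}{N^2}+2^{-N}\big(4\sqrt{N\log N}+1\big)^n=o(1).$$

If $N\le p$, then $\mathcal G$ is almost surely surjective. So the second solution equals $\mathtt{sign}(\mathcal Gw)$ on a nonempty open set. Removing the lines $\mathbb Rx_i$ leaves a nonempty open set on which the G-gradient vanishes. ∎

## E Proof of Proposition 2.2

**Orthonormal Data.** Here $\mathcal S$ has independent uniform sign entries, and $n\log N\le(2\log3-\varepsilon/2)N$ for large $N$. Let $m=2\lfloor N/3\rfloor$. Let $\mathcal D$ be the set of ternary vectors with support size $m$, so that $|\mathcal D|=3^{N-o(N)}$. Let $Z$ count the null vectors of $\mathcal S$ in $\mathcal D$.

One row annihilates a given $\delta\in\mathcal D$ with probability $q=2^{-m}\binom m{m/2}$, and $q^2=\frac2{\pi m}(1+O(1/N))$. Hence

$$\mathbb EZ=|\mathcal D|\,q^n\ge e^{\varepsilon N/5}.$$

Fix $\delta\in\mathcal D$ and draw $\delta'$ uniformly from $\mathcal D$. Let $q^2Q$ be the probability that one row annihilates both. Then $\mathbb EZ^2/(\mathbb EZ)^2=\mathbb EQ^n$.

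Suppose the two vectors agree at $a$ positions of their common support and disagree at $b$ positions of it. Put $d=m-a-b$ and $r=(a-b)/m$. Both row sums are even, so Fourier inversion gives

$$q^2Q=\pi^{-2}\int_{[-\pi/2,\pi/2]^2}\cos^a(x+y)\cos^b(x-y)\cos^dx\,\cos^dy\;dx\,dy .$$

On $[-\pi/4,\pi/4]^2$, use $0\le\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. Elsewhere the integrand has modulus at most $2^{-d/2}$. Thus, for $|r|<1$,

$$q^2Q\le\frac2{\pi m\sqrt{1-r^2}}+2^{-d/2}. \tag{10}$$

Given the support of $\delta'$, the variable $mr$ is a sum of at most $m$ independent uniform signs. Fix a small $\eta=\eta(\varepsilon)>0$ and split $\mathbb EQ^n$ into three parts.

- **$|r|\ge1-\eta$.** Then $\delta'$ differs from $\delta$ or $-\delta$ in at most $2\eta N$ positions. For small $\eta$ there are at most $e^{\varepsilon N/10}$ such vectors. Since $Q\le1/q$, they contribute at most $e^{\varepsilon N/10}/\mathbb EZ=o(1)$.
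- **$|r|\le1/2$ and $d\ge\sqrt N$.** By (10), $Q\le(1+C/N)e^{r^2}$. The contribution is at most $(1+C/N)^n(1-2n/m)^{-1/2}=1+o(1)$.
- **All remaining vectors.** These have probability at most $2e^{-m/8}+e^{o(N)}/\binom Nm\le e^{-cN}$. If $d\ge\sqrt N$, then (10) gives $Q\le C/\eta$. If $d<\sqrt N$, then $a,b\ge\eta m/3$. Given the row entries off the common support, the two equations fix the signed sums over the $a$ positions and over the $b$ positions. So $q^2Q\le C/\sqrt{ab}$, and again $Q\le C/\eta$. The contribution is at most $(C/\eta)^ne^{-cN}=o(1)$.

Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1-o(1)$.

**Equicorrelated Data.** For Gaussian $g$, the vector $X^\top g$ has the law of $\big((\xi_0-\xi_i)/\sqrt2\big)_{i\le n}$, where $\xi_0,\dots,\xi_n$ are independent standard normals. All its entries are positive exactly when $\xi_0$ is the largest, which has probability $1/(n+1)$. If $n=o(N)$, then with probability $1-o(1)$ two columns $j\ne k$ of $\mathcal S$ equal the all-ones vector. In that case $e_j-e_k$ is a null vector. ∎
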